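# Exponential Locality of Optimal Routing with Random Receivers and Link Biases on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer traffic from senders to receivers, with congestion cost $\sum_e|I_e|^\alpha$ and $\alpha>1$, is studied on arbitrary graphs of bounded degree. Receivers are placed independently at any positive density. Each link has an independent random bias whose density is bounded, and locally bounded away from zero, on $[0,\infty)$; an exponential bias of arbitrarily small mean qualifies. We prove that the optimal flow at a node is determined by its neighborhood of radius $R$, except with probability exponentially small in $R$. With high probability, the exact biased optimum is therefore found in $O(\log N)$ rounds of local communication. On random regular graphs, the message passing algorithm of Yeung and Saad, started from the bare link costs, finds it in $O(\log N)$ sweeps with high probability. Without the bias, marginal costs need not be local: for $\alpha=2$ on random regular graphs of large degree, one new sender can change them at a fifth of all nodes.

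---

When links become more expensive with use, the best route for one sender depends on the routes of the others. A diverted path displaces a second path, which displaces a third. Whether a network can be optimized by its own nodes depends on how far such chains extend. Yeung and Saad [1] studied this question with the cavity method. They argued that routing to one type of receiver is replica symmetric, and proposed a min-sum algorithm in which a small random bias on each link breaks ties. Their evidence was a stability calculation on trees, together with simulations.

Rigorous guarantees have been much weaker than this picture suggests. Building on work on matchings [2], Gamarnik, Shah and Wei [3] proved that min-sum solves minimum-cost flow problems with a unique optimum in pseudo-polynomial time. Random perturbation of the costs makes the number of sweeps polynomial in the network size [4]. Centralized algorithms now run in nearly linear time [5], but use the whole network. Decay of correlations is known when the noise dominates the interactions [6], and for real-valued flows with smooth costs under spectral assumptions [7]. For random matchings it is known on tree-like graphs [8–10] and, at a polynomial rate, on graphs of maximum degree three [10]; see [11] for recent work on bipartite graphs. We know of no earlier exponential bound for integer flows that holds at weak disorder on all graphs of bounded degree.

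The difficulty is that an integer disturbance does not weaken as it travels. One unit of traffic is either passed on or absorbed. Weak disorder gives no contraction, and on a graph with short loops there is no distributional recursion to analyze.

In this Letter we show that the chains of displacement are nevertheless exponentially short, on every graph of bounded degree and for every placement of the senders. We deduce that the algorithm of [1] is exact after logarithmically many sweeps on random regular graphs. We also show that the bias does more than break ties, since the unbiased model can respond globally to a single sender.

*Model:* Let $G$ be a simple graph with $N$ nodes and degrees at most $\Delta$. Each node belongs to the set $\mathcal R$ of receivers independently with probability $f_r\in(0,1)$. Loads $\Lambda_v\in\{0,1\}$ are fixed arbitrarily in advance, and non-receivers with $\Lambda_v=1$ are senders. A *flow* is an integer function $I_{uv}=-I_{vu}$ on the arcs (directed links) with $\sum_v I_{uv}=\Lambda_u$ for all $u\notin\mathcal R$. Its energy is the biased cost of [1],

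$$\mathcal H(I)=\sum_e c_e(I_e),\qquad c_e(x)=|x|^\alpha+\epsilon_e|x|,\qquad \alpha>1. \tag{1}$$

The biases $\epsilon_e$ are independent of each other and of $\mathcal R$. They have a common density $\rho$ on $[0,\infty)$ that is bounded above, and is bounded away from zero on each interval $[0,b]$.

An instance is *feasible* if every component of $G$ contains a receiver. Events concerning the ground state are understood to include feasibility. For connected $G$, feasibility fails with probability $(1-f_r)^N$. The ground state $I$ is almost surely unique. The *price* $p_v$ is the increase in the minimum energy when $\Lambda_v$ is raised by one, with $p_v=0$ on $\mathcal R$.

A weak bias costs little. Let $\mathcal H_0$ be the unbiased energy, $I^0$ a minimizer of it, and $\eta$ the mean bias. Then $\mathcal H_0(I)\le\mathcal H(I)\le\mathcal H(I^0)$, and the last quantity has mean at most $(1+\eta)\min\mathcal H_0$ given $\mathcal R$.

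*Solutions:* To *truncate* an instance at radius $R$ around a node $o$, turn every node at distance at least $R$ from $o$ into a receiver. The resulting problem involves only the ball of radius $R$.

**Theorem 1.** *There are $c,C>0$, depending only on $\Delta,\alpha,f_r,\rho$, such that for every graph, choice of loads, node $o$ and $R\ge1$,*

$$\mathbb P\big(\text{truncation changes }p_o\text{ or the optimal flow on a link at }o\big)\le Ce^{-cR}. \tag{2}$$

Thus correlations between flows decay exponentially with distance, on lattices and expanders alike. Taking $R$ to be a large multiple of $\log N$ gives a distributed algorithm with unrestricted message size. Each node collects its ball in $R$ rounds and solves the truncated problem. The probability that any node errs is at most $1/N$.

*Computation:* Let $m_{uv}=c_e(I_{uv}+1)-c_e(I_{uv})$ be the cost of one more unit on the arc $uv$ in the ground state. Define its *slack* by

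$$s_{uv}=m_{uv}+p_v-p_u\ge0. \tag{3}$$

The slack of a path is the sum over its arcs. A path is *free* if it contains no receiver. Our main estimate says that long free paths are far from optimal.

**Proposition.** *There is $c>0$ with the following property. For each $Q$ there is $C_Q$ such that a free self-avoiding path with $n$ arcs and slack at most $Q$ starts at a given node with probability at most $C_Qe^{-cn}$. The constants do not depend on the graph or the loads.*

Every non-receiver has exactly one outgoing arc of zero slack, its *arrow*. Changing variables from biases to prices gives the joint law of flows, prices and arrows as a product of local factors. In these variables, a suitable node can be turned into a receiver at bounded cost in probability, *without changing any other price*. A long path of arrows offers exponentially many ways to do this. The modified places can be found again by following the arrows, so such a path is exponentially unlikely.

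The description of optimal flows by trees and prices is classical [12]. Spanning trees also underlie a tiling of the Voronoi cell of the flow lattice [13] and recent work on the assignment problem [14]. The use of paths of bounded total slack follows Wästlund's "reasonable moves" [9], and counting by local modifications goes back to Kesten [15]. The new step is the modification that preserves prices.

*Algorithm:* The messages of [1] are functions on the integers. They are updated in parallel sweeps by

$$E^{t}_{u\to v}(x)=c_{uv}(x)+\min\Big\{\sum_{w\sim u,\,w\ne v}E^{t-1}_{w\to u}(x_w):\ \Lambda_u+\sum_w x_w=x\Big\}. \tag{4}$$

We set $E^t_{u\to v}=c_{uv}$ if $u\in\mathcal R$ or $t=0$. The algorithm is *correct* on $uv$ at sweep $t$ if $I_{uv}$ is the unique minimizer of $E^t_{u\to v}(x)+E^t_{v\to u}(-x)-c_{uv}(x)$.

**Theorem 2.** *(a) If the ball of radius $t$ around a link is a tree, then the probability that the algorithm is incorrect on that link at some sweep $t'\ge t$ is at most $Ce^{-ct}$.*

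*(b) Let $G$ be a uniformly random $k$-regular graph, independent of the loads, with $k\ge3$ fixed. There is $C=C(k,\alpha,f_r,\rho)$ such that, with probability tending to one as $N\to\infty$, the algorithm is correct on every link at every sweep $t\ge C\log N$.*

Part (a) also justifies the cavity calculation of the flow distribution. On random regular graphs with independent senders of density $f_s$, the empirical law of the estimates at sweep $t$ converges to the law given by $t$ steps of the distributional form of (4). By (a), this is within $Ce^{-ct}$ of the limiting law of the optimal flows. Part (b) replaces the polynomial bounds of [3,4] by a logarithmic one in this setting.

*Breaking of locality:* Prices remain well defined without the bias, although the ground state may be degenerate. They can then behave very differently.

**Theorem 3.** *Let $\alpha=2$ and $\epsilon\equiv0$. For every $m$ there are $k$ and $f_r$ such that the following holds on the random $k$-regular graph, with probability tending to one. If the non-receivers are made senders one at a time, in any order, then at $m$ or more steps the new sender changes the price of at least $N/5$ nodes. For these parameters the bound (2) on prices fails, even with $Ce^{-cR}$ replaced by any function tending to zero.*

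These collective jumps resemble the balanced receiver phenomenon of [1], although we do not determine their exact positions. Theorem 1 shows that an arbitrarily weak exponential bias restores locality, even on expanders.

In summary, congested routing to a positive density of random receivers becomes a local problem once the costs are weakly randomized. Our constants are not optimized, and they deteriorate as the bias or $f_r$ tends to zero. The proofs do not cover a single receiver, unbounded degrees, biases of bounded support, or other initial messages.

---

# Supplemental Material

We assume $\Delta\ge2$. Unless stated otherwise, constants depend only on $\Delta,\alpha,f_r,\rho$. Paths and cycles are directed and self-avoiding, and their length is their number of arcs. Cycles of $G$ have length at least three. In a graph of maximum degree $d$, a given node lies in at most $(ed)^n$ connected sets of $n$ nodes.

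## I. The joint law of flows, prices and arrows

Put $\delta_x=x^\alpha-(x-1)^\alpha$ for $x\ge1$, and $\delta_0=0$. This sequence increases strictly and has $\delta_1=1$. Moreover $\delta_{2x}-\delta_x\to\infty$, and $\delta_{x+1}-\delta_x\ge c\,x^{\alpha-2}$ for $x\ge1$. For any flow,

$$m_{uv}=\begin{cases}\delta_{I_{uv}+1}+\epsilon_e,& I_{uv}\ge0,\\ -\delta_{|I_{uv}|}-\epsilon_e,& I_{uv}<0,\end{cases}\qquad m_{uv}+m_{vu}>0. \tag{S1}$$

Call $p$ a *certificate* for a flow $I$ if $p=0$ on $\mathcal R$, all slacks (3) are nonnegative, and a path of zero slack leads from every node to $\mathcal R$.

**Lemma 1.** *For arbitrary nonnegative biases, a flow is a ground state if and only if it has a certificate, and the certificate is the price. Moreover $p\ge1$ off $\mathcal R$, and*

$$I_{uv}\ge1\ \Longrightarrow\ p_u-p_v\ge\delta_{I_{uv}}\ge1. \tag{S2}$$

*Proof.* Merge the receivers into one root. In a ground state no cycle of the merged graph has negative total $m$, since one unit could be pushed around it. The least total $m$ of a path to the root is therefore a certificate.

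Conversely, nonnegative slacks and convexity give $c_e(x)\ge c_e(I_{uv})+(p_u-p_v)(x-I_{uv})$ for all integers $x$. Summing over links, every flow $I'$ with loads $\Lambda'$ satisfies

$$\mathcal H(I')\ge\mathcal H(I)+\sum_vp_v(\Lambda'_v-\Lambda_v).$$

So $I$ is optimal. Adding one unit along a zero-slack path from $v$ gives equality, so $p_v$ is the price.

Equation (S2) follows from $s_{vu}\ge0$. Let $u$ have the least price among non-receivers, and suppose $p_u<1$. By (S2) nothing flows out of $u$. Since $\Lambda_u\ge0$, nothing flows in. A zero-slack arc $uv$ then has $p_u\ge1+p_v$. This is impossible whether or not $v$ is a receiver. ∎

By (S2), $I$ is a sum of unit *routes*, one from each sender to a receiver. The price falls by at least one at every step of a route.

Almost surely, no nontrivial integer combination of the biases lies in the countable additive group generated by the $\delta_x$. Assume this from now on, except in Sec. VII. Two ground states must then have equal $|I_e|$ on all links. If they differed, their average would be an integer flow of lower energy. So the ground state is unique.

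Likewise, every closed walk of the merged graph has positive slack, and distinct paths from a node to the root have distinct total $m$. Hence every arc leaving a receiver has positive slack, and each non-receiver has exactly one outgoing arc of zero slack. These arrows form a forest $T$ directed towards $\mathcal R$.

A *state* $\omega=(\mathcal R,I,T,p)$ consists of a receiver set, a flow, a spanning forest of arrows directed towards $\mathcal R$, and a real function $p$ vanishing on $\mathcal R$. Orient a link $e=uv$ so that $x=I_{uv}\ge0$, and put $q=p_u-p_v$. Its two slacks are nonnegative exactly when $\epsilon_e$ lies in

$$J_e=\begin{cases}[\,q-\delta_{x+1},\ q-\delta_x\,],&x\ge1,\\ [\,|q|-1,\ \infty),&x=0.\end{cases} \tag{S3}$$

If $e$ carries an arrow, zero slack forces a value $\epsilon_e(\omega)$ of its bias. When this value is nonnegative, the reverse slack is positive by (S1).

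For fixed $(\mathcal R,I,T)$, the map from the biases on $T$ to the prices off $\mathcal R$ is affine and triangular, with diagonal entries $\pm1$. By Lemma 1, the state therefore has density

$$\mu(\omega)=f_r^{|\mathcal R|}(1-f_r)^{N-|\mathcal R|}\prod_{e\in T}\rho(\epsilon_e(\omega))\prod_{e\notin T}\int_{J_e}\rho , \tag{S4}$$

where $\rho=0$ on the negative axis. Given the state, the biases off $T$ are independent, with densities proportional to $\rho$ on $J_e$. Lemma 1 applies to every state with $\mu(\omega)>0$.

## II. Bounding the prices

Prices can be large in regions without receivers. We show that every large connected set still has a positive fraction of nodes with bounded price.

We choose constants in the order $K,B,M,P,\zeta$, and put $D=2\Delta K$ and $\kappa=1/(8D)$. A node is *near* if it is within distance $D$ of $\mathcal R$. It is *heavy* if it touches a link with bias greater than $B$. A set $S$ of nodes is *typical* if

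- (T1) at least $4\kappa|S|$ of its nodes are near;
- (T2) at most $\kappa(4\Delta)^{-D}|S|$ are heavy;
- (T3) at most $\kappa|S|$ are within distance $P$ of an end of a link with $\epsilon_e\notin[\zeta,1/\zeta]$.

A non-receiver $v$ is *tame* if $p_v\le P$ and $J_e$ meets $[\zeta,1/\zeta]$ for every link with an end within distance $P$ of $v$. Tameness depends only on the state. A connected set $S$ of non-receivers is *sound* if it has at least $\kappa|S|$ tame nodes and $|I_e|\le C_1|S|$ on the links inside it.

**Lemma 2.** *Given $\lambda>0$ and any sufficiently large $K$, the other constants can be chosen so that:*

*(a) A fixed set $S$ violates each of (T2) and (T3) with probability at most $\lambda^{|S|}$.*

*(b) A given node lies in an atypical connected set of size at least $n$ with probability at most $Ce^{-cn}$.*

*(c) A connected set of non-receivers is sound if every connected set containing it is typical.*

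*(d) $\mathbb P(p_v>Q)\to0$ as $Q\to\infty$, uniformly in the graph, the loads and $v$.*

*Proof.* (a) Suppose each node is marked with probability at most $\pi$, by a rule that reads only links with an end within distance $h$. Among more than $\theta|S|$ marked nodes, at least $\theta|S|/\Delta^{2h+2}$ read disjoint sets of links. So that many marks occur with probability at most

$$\big(2\pi^{\theta/\Delta^{2h+2}}\big)^{|S|}.$$

Use $h=0$ and large $B$ for (T2). After $M$ and $P$ are fixed in (c), use $h=P$ and small $\zeta$ for (T3).

(b) We may assume $\lambda<1/(2e\Delta)$. A union bound then handles (T2) and (T3).

For (T1) we may assume $n\ge K$. Take a rooted spanning tree of the component. Repeatedly cut off a minimal descendant subtree with at least $K$ nodes, and join the final remainder to the last piece. This partitions the component into connected blocks of sizes between $K$ and $D$.

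The graph of blocks has degrees at most $\Delta D$. Consider connected families of $t$ blocks that contain a given block. The probability that in some such family half or more of the blocks have no receiver is at most

$$\big[2e\Delta D(1-f_r)^{K/2}\big]^t\le e^{-t}$$

for large $K$. A connected set $S$ meets a connected family of $t\ge|S|/D$ blocks. If half of them contain receivers, then $S$ has at least $|S|/(2D)=4\kappa|S|$ near nodes. Summing over $t\ge n/D$ proves (b).

(c) Choose an integer $M\ge2/\kappa$ such that $\delta_{2x}-\delta_x>B$ for all $x\ge M$. Put $M_j=M(4\Delta)^{D-j}$ for $1\le j\le D$, and $M_j=0$ for $j>D$. Let $j(v)$ be the distance from $v$ to $\mathcal R$, and define

$$b_v=\sum_{j=1}^{j(v)}\delta_{2M_j},\qquad P=\Big\lceil\sum_{j=1}^D\delta_{2M_j}\Big\rceil,\qquad W=\{v:p_v>b_v\}.$$

The set $W$ contains $\{p>P\}$ and contains no receiver.

Choose antisymmetric integers $Y_{uv}$ minimizing $c_e(x)-x(b_u-b_v)$. They vanish when $b_u=b_v$. If $j(u)=j$ and $j(v)=j-1$, then $0\le Y_{uv}\le2M_j$, and $Y_{uv}\ge M_j$ when $\epsilon_e\le B$. Since $2\Delta M_{j+1}\le M_j/2$, the net outflow of $Y$ at a non-receiver is

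- at least $M/2$ if it is near and not heavy;
- at least $-M_1/2$ if it is near and heavy;
- zero if it is not near.

Let $U$ be a union of components of $W$. On an arc $uv$ leaving $U$,

$$m_{uv}\ge p_u-p_v>b_u-b_v\ge c_e(Y_{uv})-c_e(Y_{uv}-1),$$

so $I_{uv}\ge Y_{uv}$ by convexity. The net outflow of $I$ from $U$ is at most $|U|$. Comparing the two outflows and dividing by $M/2$ gives

$$\#\text{near}(U)\le\kappa|U|+(4\Delta)^D\,\#\text{heavy}(U). \tag{S5}$$

Now let $U$ be the union of the components of $W$ that meet $S$, and put $S^*=S\cup U$. This set is connected, hence typical. By (S5) and (T2), $U$ has at most $2\kappa|S^*|$ near nodes. By (T1), the set $S^*\setminus U=S\setminus W$ has at least $2\kappa|S^*|$ nodes. By (T3), and since $\epsilon_e\in J_e$, at least $\kappa|S^*|$ of them are tame. This gives the required number of tame nodes, and also $|S^*|\le|S|/\kappa$.

Finally, let $u\in S$ and $I_{uv}\ge1$. If $p_u\le P$, then (S2) bounds $I_{uv}$ by a constant. Otherwise every route through $u$ starts in the component of $u$ in $\{p>P\}$, so $I_{uv}\le|S^*|$.

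(d) Suppose $p_v>P$. The component of $v$ in $\{p>P\}$ has no tame node. By (b) and (c), it has fewer than $n$ nodes except with probability $Ce^{-cn}$. In that case each arc out of one of its nodes carries less than $n$. A path of at most $n$ arcs leads from $v$ out of the component, so

$$p_v\le P+n\big(\delta_n+\max\epsilon_e\big),$$

with the maximum over the ball of radius $n$. This ball has a bounded number of links, which proves (d). ∎

## III. Turning a tame node into a receiver

To keep the number of continuous variables fixed, let each receiver store an unused number, uniform on $[0,P]$. This multiplies (S4) by $P^{-|\mathcal R|}$. Every node now has one real coordinate, which is its price or its stored number. The modifications below leave all real coordinates fixed. We can therefore count discrete configurations first and integrate afterwards.

Let $\mu(\omega)>0$ and let $v$ be tame. Decompose $I$ into routes by a fixed rule. Let $F$ be the sum of the parts after $v$ of the routes containing $v$. Let $Z_v$ consist of $v$ and the non-receivers on these parts. By Lemma 1, $Z_v$ lies within distance $P-1$ of $v$. Define $\omega^v$ as follows.

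1. Make $v$ a receiver, store its old price, and delete its arrow.
2. Replace $I$ by $I'=I-F$.
3. Point the arrow of each node of $Z_v\setminus\{v\}$ along an outgoing arc of $F$.

All other prices are unchanged. The function $I'$ is a flow for the new receiver set. From any node of $Z_v$, the new arrows lead in at most $P$ steps to a receiver within distance $P$ of $v$. So the arrows still form a forest, and $\omega^v$ is a state.

Only links touching $Z_v$ are affected. Hence we can modify simultaneously at a set $A$ of tame nodes at mutual distances greater than $2P$. Call the result $\omega^A$.

**Lemma 3.** *There are constants $\beta\in(0,1)$ and $C_0$ such that $\mu(\omega^A)\ge\beta^{|A|}\mu(\omega)$. Given $\omega^A$ and a node $v\in A$, there are at most $C_0$ possibilities for $\omega^{A\setminus\{v\}}$.*

*Proof.* Prices on $Z_v$ are at most $P$, so (S2) bounds the outflows of its nodes. The inflow of a non-receiver is at most its outflow. Thus all flows on links touching $Z_v$ are bounded by a constant. Undoing the modification changes boundedly many flows, by bounded amounts, and boundedly many arrows. This proves the second claim.

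For the first claim it suffices to treat one node $v$. Its node factor changes by a constant ratio, and each old link factor is at most $\max(1,\sup\rho)$. We show that every changed link factor is bounded below in the new state.

By tameness and the bound on flows, price differences on the affected links are bounded. So each new interval $J'_e$ has length at least a constant $\ell>0$, and its finite endpoints are bounded. By the assumption on $\rho$, it is enough to check two conditions. On a link with an arrow, the forced bias must be nonnegative. On a link without one, the upper end of $J'_e$ must be at least $\min(\zeta,\ell)$.

*Links not touching $v$ and not used by $F$.* The interval is unchanged and meets $[\zeta,1/\zeta]$. No arrow is added to such a link. If an old arrow remains, the factor is unchanged.

*Arcs $uw$ used by $F$, with $u\ne v$.* Here $0\le I'_{uw}<I_{uw}$. By (S2), the lower end $p_u-p_w-\delta_{I'_{uw}+1}$ of $J'_e$ is nonnegative. The only possible arrow is $u\to w$, and it forces the bias to equal this lower end.

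*Links $uv$ touching $v$.* Now $I'_{uv}\ge0$. The only possible arrow is an old arrow $u\to v$. If $I'_{uv}=0$, then $J'_e=[p_u-1,\infty)$, and the arrow forces the value $p_u-1\ge0$. If $I'_{uv}\ge1$, the flow is unchanged. Both the interval and any forced bias then move up by the old price of $v$. ∎

## IV. Proof of the Proposition

An arc is a *jump* if it is not an arrow. We treat paths with few and with many jumps separately.

**Lemma 4.** *There is $\theta>0$ with the following property. The expected number of free paths of length $n$ from a given node $o$, having at most $\theta n$ jumps and at least $\kappa n/2$ tame nodes, is at most $Ce^{-cn}$.*

*Proof.* Encode a path from $o$ by a word of length $n$ in $\{0,1,\dots,\Delta\}$. The letter $0$ means "follow the arrow", and $i\ge1$ means "go to the $i$th neighbor". There are at most $e^{h(\theta)n}$ words with at most $\theta n$ nonzero letters, where $h(\theta)\to0$ as $\theta\to0$.

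Fix such a word. Let $\mathcal E$ be the set of states in which it traces a free path with at least $\kappa n/2$ tame nodes. For $\omega\in\mathcal E$, choose at least $2an$ tame nodes of the path at mutual distances greater than $2P$, where $a=\kappa/(4\Delta^{2P+1})$.

For a chosen node $v$, let $t_v$ be the first time at which the path enters $Z_v$. These times are distinct, because the sets $Z_v$ are disjoint. Discard $v$ unless the next $P$ letters after time $t_v$ exist and are all zero. This discards at most $P(\theta n+1)$ nodes. If $\theta\le a/(2P)$ and $n$ is large, we can keep exactly $L=\lfloor an\rfloor$ nodes.

Let $A$ be a set of $j\ge1$ kept nodes. Let $v\in A$ have the least $t_v$, and run the word in $\omega^A$. The run follows the old path until time $t_v$, meeting no receiver earlier. It then follows the new arrows in $Z_v$. Thus the first receiver it meets is within distance $P$ of $v$.

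It follows that $\omega^A$ determines $v$ and $\omega^{A\setminus\{v\}}$ up to $C_2=C_0\Delta^{P+1}$ choices. Iterating, each state arises from at most $C_2^j$ pairs $(\omega,A)$ with $|A|=j$. Since $\mu$ has total mass at most one, Lemma 3 gives

$$\binom Lj\beta^j\,\mathbb P(\mathcal E)\le C_2^j .$$

Take $j=\lfloor\beta L/(eC_2)\rfloor$ and use $\binom Lj\ge(L/j)^j$. Then $\mathbb P(\mathcal E)\le e^{-j}\le Ce^{-c_0n}$, where $c_0$ does not depend on $\theta$. Choose $\theta$ with $h(\theta)<c_0/2$ and sum over words. ∎

**Lemma 5.** *Fix $\theta',Q,\lambda>0$. For all large $n$, uniformly in the graph and the loads, the following holds. A given path or cycle of length $n$ is sound, has at least $\theta'n$ jumps, and has slack at most $Q$, with probability at most $\lambda^n$.*

*Proof.* Soundness bounds the flows by $C_1(n+1)$. On each link of the path or cycle, both $|J_e|$ and $s_{uv}+s_{vu}$ are therefore at least

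$$\ell_n=c\min(1,n^{\alpha-2}).$$

Since $\alpha>1$, we have $n\ell_n\to\infty$.

At least $\theta'n/2$ of the jumps have slack at most $\sigma_n=2Q/(\theta'n)$. For large $n$ we have $\sigma_n<\ell_n$, so none of these is the reverse of an arrow. Their links therefore lie outside $T$.

Choose $\tau>0$ so small that, with probability at least $1-(\lambda/2)^n$, fewer than $\theta'n/4$ of the $n$ biases lie outside $[\tau,1/\tau]$. In that case at least $\theta'n/4$ arcs have slack at most $\sigma_n$ and lie on links $e\notin T$ for which $J_e$ meets $[\tau,1/\tau]$ and $|J_e|\ge\ell_n$.

These conditions on $e$ depend only on the state, and they imply $\int_{J_e}\rho\ge c_\tau\ell_n$. Given the state, the slacks of such arcs are independent. Each is at most $\sigma_n$ with probability at most

$$\pi_n=\frac{\sigma_n\sup\rho}{c_\tau\ell_n}\longrightarrow0.$$

The remaining probability is thus at most $2^n\pi_n^{\theta'n/4}$, which is below $(\lambda/2)^n$ for large $n$. ∎

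By Lemma 2(b,c), all free paths of length $n$ from $o$ are sound, except with probability $Ce^{-cn}$. Lemma 4 handles the sound paths with at most $\theta n$ jumps. For the others, apply Lemma 5 with $\theta'=\theta$ and $\lambda=1/(2\Delta)$, and sum over at most $\Delta^n$ paths. The value of $Q$ affects only how large $n$ must be. This proves the Proposition. ∎

## V. Proof of Theorems 1 and 2(a)

Call a walk $v_0,\dots,v_n$ *critical* if it is free, never immediately reverses a step, and for every $i$ its first $i$ arcs have total slack at most $p_{v_i}$. Initial parts of critical walks are critical.

A sound critical path of length $n$ has a tame node $v_i$ with $i\ge\kappa n-1$. Its first $i$ arcs have slack at most $P$. Lemma 2 and the Proposition therefore give

$$\mathbb P(\text{a critical path of length }n\text{ starts at }o)\le Ce^{-cn}. \tag{S6}$$

We compare $G$ with a second instance $G'$. For Theorem 1, $G'$ is the truncated instance. For Theorem 2, it is the computation tree of a link, as in [2,3]. This tree is formed by unrolling the non-backtracking walks from both ends of the link. The unrolling stops at receivers and at depth $t$, and all nodes at depth $t$ become receivers. By induction on (4), the function minimized by the algorithm at sweep $t$ is the least energy of this tree given the flow $x$ on its central link.

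Call a receiver of $G'$ *true* if it is (a copy of) a receiver of $G$, and *artificial* otherwise. Let $I'$ be any ground state of $G'$, with prices $p'$. Copy $I,p,s$ to $G'$ and put $d=p-p'$. By Lemma 1, $d\le p$ everywhere, $d=0$ at true receivers, and $d\ge1$ at artificial ones.

If $I'_{uv}>I_{uv}$, then convexity gives $m_{uv}\le c_e(I'_{uv})-c_e(I'_{uv}-1)\le p'_u-p'_v$. Equivalently,

$$0\le s_{uv}\le d_v-d_u. \tag{S7}$$

*Flows.* Suppose $I'_{uv}>I_{uv}$. The difference $I'-I$ is conserved off the receivers of $G'$. So $uv$ lies on a cycle, or on a path between receivers with no receiver inside, all of whose arcs have $I'>I$.

A cycle can occur only in the truncated instance. By (S7) it would have zero slack, which Sec. I excludes. Along the path, $d$ is nondecreasing. It is positive from the second node on, because either the first node is artificial, or the first arc leaves a true receiver and has positive slack. The path therefore ends at an artificial receiver. Summing (S7) and using $0\le d\le p$ shows that its part starting at $v$ gives a critical walk in $G$.

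For the truncated instance, a changed flow at $o$ thus gives a critical path of length at least $R-1$, starting at $o$ or a neighbor of $o$. For the tree we obtain:

> (∗) If the algorithm is incorrect on a link at a sweep $t'\ge t$, then a critical walk of length $t$ starts at an end of that link.

When the ball of radius $t$ is a tree, this walk is a path. So (S6) proves Theorem 2(a), and the statement about flows in Theorem 1.

*Prices.* Let $G'$ be the truncated instance. Every non-receiver $u$ of $G'$ has an outgoing arc satisfying (S7). Indeed, take an arc with $I'>I$ if there is one. Otherwise conservation gives $I'=I$ on all links at $u$, and the arrow of $u$ in $G'$ works.

Following these arcs from $o$, we never revisit a node, since closed walks have positive slack. So we reach a receiver of $G'$, with $d$ nondecreasing. If $d_o>0$, that receiver is artificial, and we have a critical path of length at least $R$.

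Exchanging the roles of $(I,p)$ and $(I',p')$ gives a path from $o$ to a receiver of $G'$ with $d$ nonincreasing. Hence $d_o\ge0$. Thus $p_o\ne p'_o$ implies $d_o>0$, and (S6) completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 2(b)

A critical walk might wind many times around a cycle of small slack. We show that the whole graph has only boundedly many such cycles.

We use two standard facts about random $k$-regular graphs [16]. First, there is $h>0$ such that, with high probability, every set $X$ of at most $N/2$ nodes has at least $h|X|$ neighbors outside $X$. Second, in the pairing model one finds that $n=O(\log N)$ prescribed links are all present with probability at most $(C/N)^n$.

There are at most $(eN)^n$ connected graphs with $n$ nodes and $n$ links on subsets of the $N$ nodes. So, for $n=O(\log N)$, the expected number of connected $n$-sets containing a cycle is at most $C_3^n$, where $C_3=C_3(k)$. The same bound holds for the expected number of cycles of length $n$.

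On an expanding graph, a fixed set $S$ of size $O(\log N)$ violates (T1) with probability at most

$$2^{|S|}(1-f_r)^{(1+h)^D|S|/2}.$$

Indeed, half of its nodes would have no receiver within distance $D$. By Lemma 2(a), we can therefore choose the constants so that such a set is atypical with probability at most $3(2C_3)^{-|S|}$.

Put $n_*=\lceil C_*\log N\rceil$, with $C_*$ large. With high probability $G$ is expanding, $|\mathcal R|\ge f_rN/2$, and all connected sets of size at least $n_*$ are typical. For each fixed $Q$, with high probability no free path of length $n_*$ has slack at most $Q$. By the Proposition, $C_*$ does not depend on $Q$.

Fix $\xi>0$. Each of the next three statements holds with probability at least $1-\xi-o(1)$, for constants that may depend on $\xi$.

*Step 1: for some $Q\ge P$, the set $\{p>Q\}$ spans a forest whose components have fewer than $n_*$ nodes.*

Counting only expanding graphs, the expected number of atypical connected sets that contain a cycle and have size in $[n_1,n_*]$ is at most $3\sum_{n\ge n_1}2^{-n}$. For large $n_1$ we may thus assume that there are none. By Lemma 2(c), every free cycle of length at least $n_1$ is then sound. In particular, it has a node of price at most $P$.

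The expected number of shorter cycles is bounded. By Lemma 2(d), we may assume that all their prices are at most $Q$. So $\{p>Q\}$ contains no cycle. Its components contain no tame node, so by Lemma 2(c) they have fewer than $n_*$ nodes.

*Step 2: for some $n_2$, every free cycle of slack at most $Q$ has length at most $n_2$.*

Such a cycle has length at most $n_*$. As in Step 1, we need only count sound cycles, of large length $n\le n_*$. By Lemma 5, the expected number with slack at most $Q$ and at least $\theta n/2$ jumps is at most $2^{-n}$.

Let $X_n$ count the sound cycles of length $n$ with at most $\theta n/2$ jumps, on the event $|\mathcal R|\ge f_rN/2$. Take one, choose a tame node $v$ on it, and pass to $\omega^v$. The rest of the cycle is a free path $\gamma$ of length $n-2$, from a neighbor $u$ of $v$ to another neighbor $w$.

Choose a receiver $v'$ at distance greater than three from $v$, and one neighbor $w'$ of it. There are at least $f_rN/3$ choices of $v'$. Replace the links $wv$ and $w'v'$ by $wv'$ and $w'v$ respectively, carrying over their flows and arrows. The new graph is simple and $k$-regular, so it has the same probability. Since $v$ and $v'$ are both receivers, we obtain a valid state with the same density (S4) as $\omega^v$.

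The two operations change boundedly many arrows, and the tameness of boundedly many nodes. For large $n$, the path $\gamma$ is therefore one of those counted in Lemma 4.

The final graph, state and path determine the original data up to $k^3C_0$ choices. Indeed, in the final graph $v$ is adjacent to $u$, $v'$ is adjacent to $w$, and $w'$ is adjacent to $v$. Summing Lemma 4 over the $N$ possible starting nodes gives

$$\frac{\beta f_rN}{3}\,\mathbb E X_n\le k^3C_0\,N\,Ce^{-cn}.$$

The factors of $N$ cancel. Summing over $n>n_2$ proves the statement.

*Step 3: for some $\sigma>0$ and $n_3$, every cycle of length at most $n_2$ has slack at least $\sigma$, and no free path of length $n_3$ and slack at most $Q$ starts on such a cycle.*

The expected number of these cycles is bounded, so the Proposition gives the second claim. By Lemma 2(d) and (S2), we may assume that the flows on them are bounded. By (S1), the slack of each cycle is then one of boundedly many expressions of the form $\text{constant}+\sum_e\pm\epsilon_e$. Each has density at most $\sup\rho$. This gives the first claim.

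*Conclusion.* Take a critical walk, and split it at its last visit to $\{p\le Q\}$, if there is one. The remainder is non-backtracking in the forest of Step 1, so it has at most $n_*$ arcs. The initial part has slack at most $Q$.

Cut the initial part into consecutive segments, ending each one when it first revisits one of its own nodes. A completed segment is a path followed by one arc that closes a cycle. By Steps 2 and 3, this cycle has length at most $n_2$ and slack at least $\sigma$. So at most $Q/\sigma$ segments are completed.

The first segment has at most $n_*$ arcs. Every later one starts on a short cycle, so it has at most $n_3$ arcs. For large $N$, the whole walk therefore has length at most

$$2n_*+n_3Q/\sigma<3n_*.$$

Since $\xi$ is arbitrary and $C_*$ does not depend on it, (∗) proves Theorem 2(b). ∎

## VII. Identification of collective jumps without bias

Let $\alpha=2$ and $\epsilon\equiv0$. By Lemma 1, prices are nonnegative integers, and every ground state satisfies

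$$|p_u-p_v-2I_{uv}|\le1. \tag{S8}$$

Take $f_r=a/k$, choosing first $a$ small and then $k$ large. For a non-receiver $v$, let $n_v$ be its number of receiver neighbors, and put $n_v=0$ on $\mathcal R$. With high probability,

$$\nu:=\frac1N\sum_vn_v\in[a/2,a],\qquad \frac1N\sum_vn_v^2\le2a.$$

With high probability, all nontrivial adjacency eigenvalues also have modulus at most $2\sqrt k$ [17]. Assume these properties, and consider any set of $\phi N$ senders with $\phi\ge1/4$.

Let $\bar p$ and $V$ be the mean and variance of $p$ over all nodes. By (S8),

$$\mathcal H\le\sum_{e=uv}I_{uv}(p_u-p_v)=\sum_{\text{senders}}p_v\le N\bar p .$$

Also $(p_u-p_v)^2\le1+8I_{uv}^2$. For $k\ge16$ the spectral gap is at least $k/2$, so $V\le1+16\bar p/k$.

Sum (S8) over the links from non-receivers to receivers. By the Cauchy–Schwarz inequality,

$$|2\phi-\nu\bar p|\le\nu+\sqrt{2aV}.$$

Together these bounds give $\bar p\le25/a$. For large $k$ it follows that $V\le2$ and $|\bar p-2\phi/\nu|\le1+4/\sqrt a$.

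Put $\tau=k^{-1/5}$, and let $j$ be the least integer with $|\{p\le j\}|\ge\tau N$. By (S8), every link between $\{p\le j\}$ and $\{p\ge j+2\}$ carries flow. There are thus at most $\mathcal H\le25N/a$ such links. By the expander mixing lemma, two disjoint sets of size at least $\tau N$ are joined by at least $(k\tau^2-2\sqrt k\,\tau)N$ links. Hence $|\{p\ge j+2\}|<\tau N$ for large $k$.

So all but $2\tau N$ nodes have price $j$ or $j+1$. Chebyshev's inequality gives $|j-\bar p|\le3$, and therefore

$$|j-2\phi/\nu|\le8/\sqrt a. \tag{S9}$$

Consider a sender with $n_v=0$ and price at most $j$. Its route enters a receiver from a node of price less than $j$. By (S8), the number of such routes is at most

$$j\sum_{p_u<j}n_u\le j\sqrt{2a\tau}\,N\le aN$$

for large $k$. At most $aN$ senders have $n_v>0$, and at most $\tau N\le aN$ have price above $j+1$. Thus *all but $3aN$ senders have price exactly $j+1$*.

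Now add senders one at a time, from $\phi=1/4$ to $\phi=3/4$. By (S9), $j$ rises by at least $1/a-17/\sqrt a$ in total, and by at most $17/\sqrt a$ in one step. For small $a$ it therefore changes at least $m$ times. Each change alters the price of at least $(1/4-6a)N\ge N/5$ senders. This proves the first claim of Theorem 3.

Suppose finally that truncation changed a price with probability tending to zero as $R\to\infty$, uniformly over graphs and loads. Take independent senders of density $f_s\in[1/3,1]$. For fixed $R$, the fraction of senders whose truncated price equals $i$ converges in probability to a polynomial in $f_s$. By uniformity, the fraction whose true price equals $i$ converges in probability to a continuous function $g_i(f_s)$.

By the concentration of prices just proved, the disjoint, relatively open sets $\{g_i>1/2\}$ cover $[1/3,1]$. Only one of them can be nonempty. For small $a$, this contradicts (S9) at the two ends of the interval. ∎
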